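# The Interventional Kullback-Leibler Divergence Controls Causal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal model is meant to predict interventions that have never been performed, but it can only be scored on the environments that were observed. The Interventional Kullback-Leibler (IKL) divergence is such a score, and it needs only the targets of the mechanism shifts. Existing theory says when a score of exactly zero identifies a faithful model. It does not say what a small score implies outside the observed environments.

We show that, when mechanisms shift independently and with enough variety, the IKL divergence bounds the total error of a model's mechanisms, with a constant that does not depend on the number of variables. The result holds for positive discrete models on two arbitrary graphs, without faithfulness or degree bounds. It is an exponential inequality, so a single random environment can certify a fixed model. For a model selected on $m$ environments, the additional cost is its description length divided by $m$. This cost is necessary: unrestricted models can reach exponentially small divergence on exponentially many environments while reversing half of the true edges. We also derive an oracle inequality for the causal error of maximum likelihood, which needs only a bounded number of samples per environment.

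## 1 Introduction

The case for causal models in machine learning rests on transfer. If the world consists of mechanisms that change independently, a model that has found these mechanisms should remain useful after some of them change (Schölkopf et al., 2021). Multi-environment learning uses this argument in reverse: it looks for a model that transfers across the available environments and then interprets that model causally. Since no learned model transfers perfectly, this step needs a quantitative justification.

Wildberger, Guo, Bhattacharyya and Schölkopf (2023) introduced the IKL divergence to measure the failure of transfer. Under faithfulness and a condition on the intervention targets, they showed that it vanishes only at the true model. They also showed that a small divergence gives accurate predictions in most *observed* environments, and suggested that heterogeneous environments should extend this to agreement in causal implications.

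In this work, we prove such an extension. Let $\Delta_{\mathcal E}(\mathscr Q)$ be the mean squared error of the mechanisms of a model $\mathscr Q$, summed over all $d$ variables. For several standard families of random shifts, we show that with probability $1-\delta$, every model of description length $L(\mathscr Q)$ satisfies

$$
\Delta_{\mathcal E}(\mathscr Q)\le C\left[D_{\rm IKL}(\mathscr P_{\mathcal E}\Vert\mathscr Q)+\frac{L(\mathscr Q)+\log(1/\delta)}{|\mathcal E|}\right].
$$

The constant $C$ depends on neither $d$ nor the two graphs. The shifts may be soft and unknown, and they may affect a constant fraction of the variables at once.

Two obstacles distinguish this bound from an identifiability result. First, recovering a causal order one variable at a time lets errors compound, and without faithfulness there is no margin to stop them. Second, the divergence of one environment can be of order $d$, so a generic concentration argument gives a remainder of order $dL/|\mathcal E|$. We overcome both with a conservation law for information about the shifts.

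Section 2 fixes the setting. Section 3 reviews earlier work and develops the inequality, first on average for centered shifts and then in general. Section 4 gives its consequences for prediction and learning. Our contributions are the following:

- We prove a dimension-free exponential inequality between the IKL divergence and causal error (Theorem 10).
- We deduce the bound above and show that its complexity term is necessary (Corollary 11, Theorem 12).
- We obtain guarantees for unperformed interventions and for maximum likelihood from finite samples (Proposition 13, Theorem 14).

## 2 Problem Setting and Preliminaries

### 2.1 Causal Terminology

The variables $X=(X_1,\dots,X_d)$ take values in an alphabet $\Sigma$ of finite size $K\ge2$. We use $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is jointly convex and satisfies

$$
\tfrac14\|P-Q\|_1^2\le h^2(P,Q)\le D_{\rm KL}(P\Vert Q).\tag{1}
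$$

**Definition 1 (Causal model).** A causal model $\mathscr P$ consists of a DAG $G_P$ and mechanisms $p_j(x)=P(x_j\mid \mathbf{pa}_j^{G_P})$, viewed as functions on $\Sigma^d$. Its distribution is $P=\prod_jp_j$. An intervention replaces some of these factors.

The ground truth is $\mathscr P$, so there are no hidden confounders. A candidate $\mathscr Q$ has graph $G_Q$ and mechanisms $q_j$. Whenever a candidate is under discussion, **the variables are numbered in a fixed topological order of $G_Q$**. This order need not be compatible with $G_P$.

**Assumption 2 (Positivity).** For some $\alpha>0$, all $p_j$ and $q_j$ are at least $\alpha$. In particular, $K\le1/\alpha$.

This is the usual overlap condition. It permits arbitrarily weak edges, cancelling paths and parity-like interactions.

### 2.2 Multi-environment learning

**Assumption 3 (Independent shifts).** An environment $\eta=(\eta_1,\dots,\eta_d)$ has a product law $\mu=\bigotimes_j\mu_j$. Fix a rate $t\in(0,1/2]$. With probability $1-t$, we have $\eta_j=*$ and $p_j$ is kept. Otherwise $\eta_j$ is a random mechanism $\tilde p_j$ on the same parent set, which replaces $p_j$ and need not be positive.

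Write $p_j^\eta$ for the resulting mechanism, $P^\eta=\prod_jp_j^\eta$, and $\mathcal I_\eta=\{j:\eta_j\ne*\}$. The pooled distribution is $\bar P=\mathbb EP^\eta=\prod_j\bar p_j$, where

$$\bar p_j=(1-t)p_j+t\,\mathbb E\tilde p_j\ge\alpha/2.$$

The learner is given the targets $\mathcal I_\eta$, but neither the replacements nor their law.

Shifts that change nothing reveal nothing. The next assumption requires that the entries of a shifting mechanism satisfy no linear relation other than normalization.

**Assumption 4 (Heterogeneity).** There is $\lambda\in(0,1]$ such that, for every $j$, every family $(x^b)_{b\in\Sigma}$ in $\Sigma^d$ with $x^b_j=b$, and all $g_b\ge0$,

$$
\Big(\sum_bg_bp_j(x^b)-1\Big)^2+\mathbb E\Big(\sum_bg_b\tilde p_j(x^b)-1\Big)^2\ge\lambda\max_b(g_b-1)^2 .
$$

The condition concerns $K$ entries of one mechanism at a time. It does not require a shift to affect any other variable. We also need to measure the systematic part of a shift.

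**Definition 5 (Drift).** Let $s_j=\mathbb E\tilde p_j/p_j$. The shifts have drift $(\beta,\gamma)$ if, for all $j$ and all $x,x'$ with $x_j=x'_j$,

$$|s_j(x)-s_j(x')|\le\beta\,|p_j(x)-p_j(x')|+\gamma .$$

*Centered* shifts, for which $\mathbb E\tilde p_j=p_j$, have drift $(0,0)$. Every shift law has drift $(0,1/\alpha)$.

**Lemma 6 (Standard shifts).** *For every ground truth satisfying Assumption 2, the following shifts satisfy Assumption 4 and have $\gamma=0$.*

1. *Random tables: independently for each parent configuration $u$, draw $\tilde p_j(\cdot\mid u)\sim\mathrm{Dirichlet}(\tau p_j(\cdot\mid u))$. Then $\lambda=\alpha/(4K^2(\tau+1))$ and $\beta=0$.*
2. *Imperfect or hard interventions: $\tilde p_j=(1-\rho)p_j+\rho\mathbf 1\{x_j=Z\}$, with $Z$ uniform on $\Sigma$ and $\rho\in(0,1]$. Then $\lambda=\rho^2/(2K)$ and $\beta=\rho/(K\alpha^2)$.*
3. *Intercept shifts: for binary variables, multiply the odds of $X_j=1$ by $2$ or $1/2$ with equal probability. Then $\lambda>0$ depends only on $\alpha$, and $\beta=2$.*

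## 3 Causal Error and the Interventional KL Divergence

We first define the two quantities to be compared. Proofs that are omitted or sketched here are given in full in Appendix A.

**Definition 7 (IKL divergence; Wildberger et al., 2023).** Adapt $\mathscr Q$ to an environment by refitting its targeted mechanisms:

$$
Q^\eta(x)=\prod_{j\notin\mathcal I_\eta}q_j(x)\prod_{j\in\mathcal I_\eta}P^\eta(x_j\mid\mathbf{pa}_j^{G_Q}),\qquad D_\eta(\mathscr Q)=D_{\rm KL}(P^\eta\Vert Q^\eta).
$$

For $\mathcal E=(\eta^1,\dots,\eta^m)$, set $D_{\rm IKL}(\mathscr P_{\mathcal E}\Vert\mathscr Q)=\frac1m\sum_eD_{\eta^e}(\mathscr Q)$.

Wildberger et al. define the divergence through local terms and a Markov projection, and prove that it equals this expression.

**Definition 8 (Causal error).** Let $\Delta(x)=\sum_j(p_j(x)-q_j(x))^2$. Define

$$
\Delta_\eta(\mathscr Q)=\mathbb E_{P^\eta}\Delta,\qquad \Delta_{\mathcal E}(\mathscr Q)=\frac1m\sum_e\Delta_{\eta^e}(\mathscr Q),\qquad\bar\Delta(\mathscr Q)=\mathbb E_{\bar P}\Delta .
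$$

Each mechanism is evaluated at the parents assigned to it by *its own* graph. Causal error therefore detects reversed edges even when $P=Q$. We have $\bar\Delta=0$ exactly when the two models have the same mechanisms.

### 3.1 Related Work

Graph distances such as the structural intervention distance (Peters and Bühlmann, 2015) require the true graph. Acharya et al. (2018) bound the worst-case interventional distance between two models using finitely many hard interventions, and they allow confounders. Their two models lie on a common DAG, and the number of interventions is exponential in its in-degree. Khanzadeh et al. (2026) certify agreement through adaptively chosen hard interventions when the truth is among the candidates.

Another line of work concerns exact identification. Under faithfulness, logarithmically many experiments suffice (Eberhardt et al., 2005). Sparse or independent mechanism changes also identify the graph (Perry et al., 2022; Guo et al., 2023). Mazaheri et al. (2026) weaken faithfulness for hard interventions, and Montagna and Locatello (2026) use two auxiliary environments with suitable noise shifts. These results do not bound the error of an arbitrary model that fits only approximately.

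Among quantitative results for random environments, Chevalley et al. (2025) give deviation bounds for the number of misoriented edges under a faithfulness margin. Parulekar et al. (2022) show, for linear models and without faithfulness, that approximate invariance generalizes to most new environments. Our inequality concerns a further step, from approximate invariance to the true mechanisms.

The proofs borrow several ideas. The factorization (2) below is the posterior parameter independence of Spiegelhalter and Lauritzen (1990). Our use of the chain rule resembles the conservation law for directed information (Massey and Massey, 2005). Conditioning on a random set of coordinates is familiar from Montanari (2008) and Raghavendra and Tan (2012). The likelihood argument for Theorem 14 follows Barron and Cover (1991) and Zhang (2006). Theorem 12 is similar in spirit to the counterexamples to invariant risk minimization of Rosenfeld et al. (2021).

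### 3.2 The average divergence for centered shifts

Let $\mathbb P$ be the joint law of an environment $\eta\sim\mu$ and one observation $X\sim P^\eta$. By Bayes' rule,

$$
\mathbb P(d\eta\mid x)=\prod_j\pi_j(d\eta_j\mid x),\qquad \pi_j(d\eta_j\mid x)=\frac{p_j^\eta(x)}{\bar p_j(x)}\,\mu_j(d\eta_j).\tag{2}
$$

The shifts are thus independent both before and after $X$ is observed, whatever the true graph.

**Lemma 9 (Conservation of information).** *Under $\mathbb P$, for every ordering of the variables,*

$$
\sum_jI(\eta_{-j};X_j\mid X_{<j})=\sum_j\Big[I(\eta_j;X_{<j}\mid\eta_{-j})+I(\eta_j;X_{>j}\mid X_{\le j},\eta_{-j})\Big].
$$

*Proof.* Prior and posterior independence give $I(\eta;X)=\sum_jI(\eta_j;X\mid\eta_{-j})$. Expand both sides by the chain rule in $X$, and cancel the common terms $I(\eta_j;X_j\mid X_{<j},\eta_{-j})$. ∎

For centered shifts, averaging over $\eta_j$ gives the same distribution as leaving $j$ untouched. The left side is then at most $\mathbb ED_\eta/(1-t)$. Hence, if the average divergence is small, the information about $\eta_j$ arrives almost entirely when $X_j$ is revealed. Heterogeneity then forces the law of $X_j$ given its predecessors to be close to the true mechanism. The identity treats all variables at once, so no error is passed along the ordering.

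### 3.3 The inequality in the general case

**Theorem 10.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Put $c=c_0\alpha^5$. Suppose that Assumptions 2–4 hold and that the shifts have drift $(\beta,\gamma)$ with $t\beta^2\le c\lambda$. Then every fixed model $\mathscr Q$ satisfies*

$$
\mathbb E_{\eta\sim\mu}\exp\big(c\,t\lambda\,\Delta_\eta(\mathscr Q)-D_\eta(\mathscr Q)\big)\le\exp(\gamma^2t^2d).
$$

*Proof sketch.* By the variational formula for relative entropy, it suffices to prove an inequality in expectation under an arbitrary tilted law $\nu$, with an allowance of $D_{\rm KL}(\nu\Vert\mathbb P)$. Lemma 9 is not stable under such tilts, since a single parity constraint can make every shift a function of the others. Conditioning on a random half of the shifts restores stability. Heterogeneity then bounds the causal error by one side of the conservation law, and the other side is bounded by the divergence plus a drift term. The drift term is of order $t^2$ and the signal is of order $t$, so the part of the drift governed by $\beta$ can be absorbed. ∎

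The right side equals one for centered shifts at every rate $t\le1/2$. It also equals one for the other families in Lemma 6 when $t$ is below a constant depending only on $\alpha$. In these cases Jensen's inequality gives

$$\bar\Delta(\mathscr Q)\le\frac{\mathbb ED_\eta(\mathscr Q)}{c\,t\lambda}.$$

For any other heterogeneous shift law, take $(\beta,\gamma)=(0,1/\alpha)$. This adds an error of order $t$ per variable, which vanishes as the shifts become sparse.

### 3.4 Finitely many environments

Let $\mathcal M$ be a countable class of models satisfying Assumption 2, fixed before the environments are drawn. Assign description lengths with $\sum_{\mathscr Q\in\mathcal M}e^{-L(\mathscr Q)}\le1$.

**Corollary 11.** *Under the hypotheses of Theorem 10, draw environments independently from $\mu$, and let $\mathcal E$ consist of the first $m$. With probability at least $1-\delta$, for all $m\ge1$ and all $\mathscr Q\in\mathcal M$,*

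$$
c\,t\lambda\,\Delta_{\mathcal E}(\mathscr Q)\le D_{\rm IKL}(\mathscr P_{\mathcal E}\Vert\mathscr Q)+\frac{L(\mathscr Q)+\log(1/\delta)}m+\gamma^2t^2d .
$$

The truth need not belong to $\mathcal M$. Suppose that $\gamma=0$ and that $\alpha,t,\lambda$ are fixed. If a prespecified model has bounded divergence on one fresh environment, then its *total* causal error there is bounded with high probability, however large $d$ is. If models are described by $O(\log d)$ bits per variable, then $O(\varepsilon^{-1}\log d)$ environments give a remainder of $\varepsilon$ per variable, uniformly over the class.

One might expect the complexity term to be unnecessary, because the IKL divergence uses exact distributions. The next result shows that a model can still overfit the environments.

**Theorem 12.** *Fix $t\in(0,1/2]$ and $\alpha=1/32$, and use binary imperfect interventions with $\rho=1/2$. There is $\chi=\chi(t)\in(0,1)$ with the following property. For $d\ge4k$ and $m\le\chi^{-k/4}$, there are a faithful ground truth with $2k$ edges and a class of at most $3^{4km}$ models such that, with probability at least $1-7k\chi^{k/2}$, some model in the class reverses $k$ true edges and satisfies*

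$$
D_{\rm IKL}(\mathscr P_{\mathcal E}\Vert\mathscr Q)\le\chi^{k/4},\qquad\Delta_{\mathcal E}(\mathscr Q)\ge k/288 .
$$

*Proof sketch.* The model uses one group of variables to recognize the environment. It then looks up the anticausal conditionals of another group in a stored table. ∎

Here one can take $L/m=4k\log3$, so the term $L/m$ in Corollary 11 has the right order. For $d=4k$, unrestricted models defeat exponentially many environments. This happens although $O(\log d)$ random target sets already separate all ordered pairs of variables with high probability.

## 4 Discussion

We close with two consequences of the inequality and an account of its limits.

**Interventions that were never performed.** For $j\notin\mathcal I_{\eta^e}$, the model predicts the effect of an additional intervention $\mathrm{do}(X_j=a)$ by inverse propensity weighting:

$$\hat P^e_{j,a}(x)=\mathbf 1\{x_j=a\}\,P^{\eta^e}(x)/q_j(x).$$

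Let $P^e_{j,a}$ be the true distribution after this intervention.

**Proposition 13.** *For arbitrary graphs,*

$$
\frac1m\sum_e\sum_{j\notin\mathcal I_{\eta^e}}\Big(\sum_a\|P^e_{j,a}-\hat P^e_{j,a}\|_1\Big)^2\le\alpha^{-4}\Delta_{\mathcal E}(\mathscr Q).
$$

*If both graphs have in-degree at most $k$ and all shifted mechanisms are at least $\alpha/2$, then also*

$$
\max_{S\subseteq[d],\,a\in\Sigma^S}D_{\rm KL}\big(P^{\mathrm{do}(X_S=a)}\Vert Q^{\mathrm{do}(X_S=a)}\big)\le9\alpha^{-2}(2/\alpha)^{2k+1}\Delta_{\mathcal E}(\mathscr Q).
$$

Together with Corollary 11, this shows that unknown soft shifts certify the effects of hard interventions. The first bound is a quantitative analogue of the structural intervention distance. The second covers all joint hard interventions and loses no factor of $d$.

**Learning from finite samples.** For each $j$, fix a dictionary of at most $N$ mechanisms satisfying Assumption 2, each with its own parent set. Let $\mathcal M$ be a nonempty set of acyclic combinations of these. Give each mechanism a nonempty list of at most $M$ replacements on the same parents. An *adaptation* of a model to $\eta$ replaces each targeted mechanism by a member of its list. The approximation error of the class is

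$$
A=\min_{\mathscr Q\in\mathcal M}\ \mathbb E_\eta\min_{\text{adaptations }Q'}D_{\rm KL}(P^\eta\Vert Q').
$$

Draw $m$ independent environments and $n$ independent samples from each. Let $\hat{\mathscr Q}$ maximize the likelihood, jointly with one adaptation per environment.

**Theorem 14.** *Under the hypotheses of Theorem 10,*

$$
\frac{\mathbb E\,\bar\Delta(\hat{\mathscr Q})}d\le\frac2{c\lambda}\left(\frac A{td}+\frac{4\log N}{tm}+\frac{2\log M}n+\gamma^2t\right).
$$

The left side is the causal error per variable in a fresh environment. For example, let each variable be a noisy parity or majority of at most $k$ unknown parents, with a fixed noise level, and use intercept shifts at a small constant rate. Then $A=0$, $M=2$ and $\log N=O(k\log d)$. Error $\varepsilon$ is reached with $O(k\log d/\varepsilon)$ environments and $O(1/\varepsilon)$ samples from each. The guarantee is uniform over the class. From observational data alone, uniform consistency is in general impossible even under faithfulness (Robins et al., 2003).

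**Limitations.** We assume finite alphabets, positivity, known targets and causal sufficiency. The constants are not optimized, and we make no claim about the cost of maximizing the likelihood. We do not know whether the drift conditions in Theorem 10 can be removed.

## References

- J. Acharya, A. Bhattacharyya, C. Daskalakis, S. Kandasamy. Learning and testing causal models with interventions. NeurIPS, 2018.
- A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- M. Chevalley, A. Mehrjou, P. Schwab. Theoretical guarantees for causal discovery on large random graphs. arXiv:2511.02536, 2025.
- F. Eberhardt, C. Glymour, R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. UAI, 2005.
- S. Guo, V. Tóth, B. Schölkopf, F. Huszár. Causal de Finetti. NeurIPS, 2023.
- S. Khanzadeh, D. Platnick, M. Alirezaie, H. Rahnama. Certifying interventional agreement among observationally equivalent causal models. arXiv:2609.32247, 2026.
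- J. Massey, P. Massey. Conservation of mutual and directed information. ISIT, 2005.
- B. Mazaheri, J. Zhang, C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.
- F. Montagna, F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- A. Parulekar, K. Shanmugam, S. Shakkottai. PAC generalization via invariant representations. arXiv:2205.15196, 2022.
- R. Perry, J. von Kügelgen, B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. NeurIPS, 2022.
- J. Peters, P. Bühlmann. Structural intervention distance for evaluating causal graphs. *Neural Computation*, 2015.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
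- J. Robins, R. Scheines, P. Spirtes, L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 2003.
- E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.
- B. Schölkopf et al. Toward causal representation learning. *Proc. IEEE*, 2021.
- D. Spiegelhalter, S. Lauritzen. Sequential updating of conditional probabilities on directed graphical structures. *Networks*, 1990.
- J. Wildberger, S. Guo, A. Bhattacharyya, B. Schölkopf. On the Interventional Kullback-Leibler Divergence. CLeaR, 2023. arXiv:2302.05380.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

## Appendix A. Full proofs

### A.1 Proof of Lemma 6

Let $F_*=\sum_bg_bp_j(x^b)-1$, and let $F$ be the same expression with $\tilde p_j$.

*Random tables.* The shifts are centered. Put $\sigma^2=\alpha/(2(\tau+1))$. A linear form in one Dirichlet row has variance equal to the variance of its coefficients under $p_j(\cdot\mid u)$, divided by $\tau+1$. This is at least $\sigma^2$ times the squared range of the coefficients. Let $V=\operatorname{Var}F$.

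If all $x^b$ have the same parent configuration, then $1+F_*$ is a weighted average of the $g_b$. Hence $|g_b-1|\le|F_*|+\sqrt V/\sigma$.

Otherwise, the coefficient vector of each row contains a zero, and independence of the rows gives $\max_bg_b\le\sqrt V/\sigma$. Since $1\le|F_*|+K\max_bg_b$, we obtain $|g_b-1|\le|F_*|+K\sqrt V/\sigma$.

In both cases, $(g_b-1)^2\le2K^2\sigma^{-2}(F_*^2+V)$.

*Imperfect interventions.* When $Z=b$, we have $\rho(g_b-1)=F-(1-\rho)F_*$. This event has probability $1/K$, so $\rho^2(g_b-1)^2\le2K(F_*^2+\mathbb EF^2)$. The drift bound follows from $s_j=1-\rho+\rho/(Kp_j)$.

*Intercept shifts.* Let $o_b\in[\alpha,1/\alpha]$ be the odds of the value $1$ at the parent configuration of $x^b$. For the multiplier $\theta$,

$$F(\theta)=\frac{g_0}{1+o_0\theta}+\frac{g_1o_1\theta}{1+o_1\theta}-1,\qquad F_*=F(1).$$

The polynomial $(1+o_0\theta)(1+o_1\theta)F(\theta)$ has degree at most two, constant coefficient $g_0-1$, and quadratic coefficient $o_0o_1(g_1-1)$. Interpolation at $\theta\in\{1/2,1,2\}$ gives $\max_b|g_b-1|=O(\alpha^{-4})\max_\theta|F(\theta)|$, which proves heterogeneity. Finally, $s_j$ is the average of $\theta/(1+(\theta-1)p_j)$ over $\theta\in\{1/2,2\}$, and both functions are $2$-Lipschitz in $p_j$. ∎

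### A.2 Proof of Theorem 10

Write $q_j(\cdot\mid x_{<j})$ for the model's conditional law of $X_j$, and define

$$
\Lambda(\eta,x)=\sum_{j\notin\mathcal I_\eta}h^2\big(P^\eta(X_j\mid x_{<j}),\,q_j(\cdot\mid x_{<j})\big).
$$

The chain rule and (1) give $\mathbb E_{P^\eta}\Lambda\le D_\eta$. By Jensen's inequality conditional on $\eta$, it suffices to prove the stronger statement

$$
\mathbb E_{\mathbb P}\exp\big(c\,t\lambda\,\Delta(X)-\Lambda(\eta,X)\big)\le\exp(\gamma^2t^2d).\tag{3}
$$

Let $\nu$ be a law of $(\eta,X)$ with bounded density relative to $\mathbb P$, and put $\kappa=D_{\rm KL}(\nu\Vert\mathbb P)$. Throughout this subsection, unmarked expectations and mutual informations are under $\nu$, and $\lesssim$ hides absolute constants only. For $S\subseteq[d]\setminus\{j\}$, define

$$
\begin{aligned}
a_j(S)&=\mathbb E\,D_{\rm KL}\big(\nu(\eta_j\mid X,\eta_S)\Vert\pi_j(\cdot\mid X)\big),\\
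u_j(S)&=\mathbb E\,D_{\rm KL}\big(\nu(\eta_j\mid X_{<j},\eta_S)\Vert\mu_j\big),\\
v_j(S)&=I(\eta_j;X_{>j}\mid X_{\le j},\eta_S),\\
w_j(S)&=I(\eta_S;X_j\mid X_{<j}).
\end{aligned}
$$

All of these are finite, because $\kappa<\infty$ and $X$ takes finitely many values. A bar over one of them denotes its average over a uniformly random $S\subseteq[d]\setminus\{j\}$.

**Lemma 15 (Stable conservation).**

$$
\sum_j\bar a_j\le2\kappa,\qquad\sum_j(\bar u_j+\bar v_j)\le2\sum_j\bar w_j+4\kappa .
$$

*Proof.* For $B\subseteq[d]$, set

$$
R(B)=\mathbb E\,D_{\rm KL}\Big(\nu(\eta_B\mid X)\,\Big\Vert\bigotimes_{j\in B}\pi_j(\cdot\mid X)\Big),\qquad R_0(B)=D_{\rm KL}(\nu(\eta_B)\Vert\mu_B).
$$

By (2), the chain rule and data processing, both lie in $[0,\kappa]$.

Convexity of relative entropy shows that $a_j(S)$ increases with $S$. Expand $R([d])$ by the chain rule, listing the elements of $B$ first. This gives $\sum_{j\notin B}a_j(B)\le\kappa$. Averaging over a uniform $B\subseteq[d]$ proves the first claim.

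For the second claim, let

$$\phi_j=\mathbb E\log\frac{p_j^\eta(X)}{\bar p_j(X)},\qquad i_j(S)=I(\eta_j;X_j\mid X_{<j},\eta_S).$$

The logarithm is integrable under $\mathbb P$, hence under $\nu$. Compute $\mathbb E\,D_{\rm KL}(\nu(\eta_j\mid X,\eta_S)\Vert\mu_j)$ once through (2) and once by the chain rule. This gives

$$a_j(S)+\phi_j=u_j(S)+i_j(S)+v_j(S).\tag{4}$$

The same two computations for $\mathbb E\,D_{\rm KL}(\nu(\eta_B\mid X)\Vert\mu_B)=R_0(B)+I(\eta_B;X)$ give

$$R(B)+\sum_{j\in B}\phi_j=R_0(B)+\sum_{j=1}^dw_j(B\setminus j)+\sum_{j\in B}i_j(B\setminus j).\tag{5}$$

Sum (4) over $j\in B$ with $S=B\setminus j$, and use (5) to eliminate $\phi_j$ and $i_j$:

$$
\sum_{j\in B}(u_j+v_j)(B\setminus j)=\sum_{j=1}^dw_j(B\setminus j)+\sum_{j\in B}a_j(B\setminus j)+R_0(B)-R(B).
$$

For uniform $B$, the event $j\in B$ has probability $1/2$ and is independent of $B\setminus j$. Hence

$$\tfrac12\sum_j(\bar u_j+\bar v_j)\le\sum_j\bar w_j+\tfrac12\sum_j\bar a_j+\kappa,$$

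and the first claim finishes the proof. ∎

Next define

$$
\xi_j=\mathbb E\,(p_j(X)-q_j(X))^2,\qquad f_j=\mathbb E\Big[\mathbf 1\{\eta_j=*\}\,\big\|\nu(X_j\mid X_{<j},\eta)-q_j(\cdot\mid X_{<j})\big\|_1^2\Big].
$$

Insert $P^\eta(X_j\mid X_{<j})$ between the two laws in $f_j$. The triangle inequality, (1), and the chain rule for $\mathbb E\,D_{\rm KL}(\nu(X\mid\eta)\Vert P^\eta)\le\kappa$ give

$$\sum_jf_j\le8\kappa+8\,\mathbb E\Lambda.\tag{6}$$

**Lemma 16 (Local bounds).** *For every $j$ and $S\subseteq[d]\setminus\{j\}$, suppressing the argument $S$,*

$$\alpha t\lambda\,\xi_j\lesssim a_j+u_j+v_j+f_j,\tag{7}$$

$$\alpha^4w_j\lesssim a_j+f_j+t^2\beta^2\xi_j+t^2\gamma^2.\tag{8}$$

*Proof.* Put $Y=(X_{<j},\eta_S)$, and define the following functions of $Y$:

$$
r(b)=\nu(X_j=b\mid Y),\quad y(b)=\nu(\eta_j=*,X_j=b\mid Y),\quad z=\nu(\eta_j=*\mid Y),\quad q(b)=q_j(b\mid X_{<j}).
$$

The vector $y-zq$ is the conditional expectation, given $Y$, of $\mathbf 1\{\eta_j=*\}(\nu(X_j\mid X_{<j},\eta)-q)$. Therefore

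$$\mathbb E\|y-zq\|_1^2\le f_j.\tag{9}$$

We also use the posterior probability under $\mathbb P$ that $j$ is untouched:

$$
\omega(x)=\pi_j(*\mid x)=\frac{(1-t)p_j(x)}{\bar p_j(x)}=\frac{1-t}{1-t+ts_j(x)}\in[\alpha/2,1].
$$

*Step 1: $r(X_j)$ is close to $\bar p_j(X)$.* Given $Y$, draw $X^b\sim\nu(X\mid Y,X_j=b)$ independently for each $b$. If $r(b)=0$, take any point with $j$-th coordinate $b$. For any bounded or nonnegative function $H$,

$$\mathbb E\sum_br(b)H(X^b,\eta_S)=\mathbb EH(X,\eta_S).\tag{10}$$

Consider three laws of $\eta_j$:

$$
M_0=\sum_br(b)\pi_j(\cdot\mid X^b),\quad M_1=\sum_br(b)\nu(\eta_j\mid X=X^b,\eta_S),\quad M_2=\sum_br(b)\nu(\eta_j\mid Y,X_j=b).
$$

Note that $M_2=\nu(\eta_j\mid Y)$. Joint convexity, (1) and (10) give

$$\mathbb Eh^2(M_0,M_1)\le a_j,\qquad\mathbb Eh^2(M_1,M_2)\le v_j,\qquad\mathbb Eh^2(M_2,\mu_j)\le u_j.$$

Thus $\mathbb Eh^2(M_0,\mu_j)\le3(a_j+u_j+v_j)$.

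The density of $M_0$ with respect to $\mu_j$ is $W=\sum_bg_bp_j^\eta(X^b)$, where $g_b=r(b)/\bar p_j(X^b)$. Since $W\le2/\alpha$ and $1-t\ge t$, Assumption 4 yields

$$
h^2(M_0,\mu_j)\ge\frac\alpha8\int(W-1)^2d\mu_j\ge\frac{\alpha t\lambda}8\max_b(g_b-1)^2\ge\frac{\alpha t\lambda}8\sum_br(b)\big(r(b)-\bar p_j(X^b)\big)^2.
$$

Taking expectations,

$$\alpha t\lambda\,\mathbb E\big(r(X_j)-\bar p_j(X)\big)^2\le24(a_j+u_j+v_j).\tag{11}$$

*Step 2: proof of (7).* Let $\zeta=\nu(\eta_j=*\mid Y,X_j)$, so that $y(X_j)=\zeta r(X_j)$. Evaluating all functions at $X$ or $X_j$, we have

$$
(1-t)(p_j-q_j)=\omega\,(\bar p_j-r)+(\omega-\zeta)\,r+(y-zq)+\big(z-(1-t)\big)q .
$$

We bound the four mean squares. The first is controlled by (11). The second is $\lesssim a_j+v_j$, by comparing both $\omega$ and $\zeta$ with $\nu(\eta_j=*\mid X,\eta_S)$ and using (1). The third is at most $f_j$ by (9). The fourth is $\lesssim u_j$ by (1). This proves (7).

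*Step 3: proof of (8).* We approximate $r$ by a law that depends only on $X_{<j}$. For each $b$, choose by a fixed rule a point $x^\circ$ with $x^\circ_j=b$ that minimizes $|p_j(x^\circ)-q(b)|$, and put $\hat\omega(b)=\omega(x^\circ)$. The vector $\hat\omega$ depends only on $X_{<j}$.

For $b=X_j$, minimality gives $|p_j(x^\circ)-p_j(X)|\le2|p_j(X)-q_j(X)|$. Since $\omega$ is a $2t$-Lipschitz function of $s_j$, Definition 5 implies

$$|\omega(X)-\hat\omega(X_j)|\le4t\beta\,|p_j(X)-q_j(X)|+2t\gamma.\tag{12}$$

Moreover,

$$y(b)-r(b)\hat\omega(b)=\mathbb E\Big[\mathbf 1\{X_j=b\}\big(\nu(\eta_j=*\mid X,\eta_S)-\hat\omega(X_j)\big)\,\Big|\,Y\Big].$$

Let $\epsilon=\|r\hat\omega-zq\|_1$, with products taken entrywise. Insert $\omega(X)$ in the last display and use Jensen's inequality, (1), (9) and (12). We obtain

$$\mathbb E\epsilon^2\lesssim a_j+f_j+t^2\beta^2\xi_j+t^2\gamma^2.$$

Let $\tilde q$ be the probability vector proportional to $q/\hat\omega$. It depends only on $X_{<j}$, and its entries are at least $\alpha^2/2$. We have $\|r-zq/\hat\omega\|_1\le2\epsilon/\alpha$. The total mass of $zq/\hat\omega$ is therefore within $2\epsilon/\alpha$ of one, so $\|r-\tilde q\|_1\le4\epsilon/\alpha$. Bounding relative entropy by the $\chi^2$ divergence,

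$$
w_j\le\mathbb E\,D_{\rm KL}(r\Vert\tilde q)\le\frac2{\alpha^2}\,\mathbb E\|r-\tilde q\|_1^2\le\frac{32}{\alpha^4}\,\mathbb E\epsilon^2 .
$$

This proves (8). ∎

We can now prove (3). Average (7) and (8) over $S$, sum over $j$, and apply Lemma 15 and (6). Since $\sum_j\xi_j=\mathbb E\Delta$, there is an absolute constant $C_0\ge1$ such that

$$
\alpha^5t\lambda\,\mathbb E\Delta\le C_0\big(\kappa+\mathbb E\Lambda+t^2\beta^2\,\mathbb E\Delta+\gamma^2t^2d\big).
$$

Set $c_0=1/(2C_0)$. The hypothesis $t\beta^2\le c\lambda$ absorbs the third term on the right, leaving

$$\mathbb E_\nu[c\,t\lambda\Delta-\Lambda]-D_{\rm KL}(\nu\Vert\mathbb P)\le\gamma^2t^2d.$$

The function $\Phi=c\,t\lambda\Delta-\Lambda$ is bounded, so we may take $d\nu\propto e^\Phi d\mathbb P$. The left side then equals $\log\mathbb E_{\mathbb P}e^\Phi$. ∎

### A.3 Proof of Corollary 11

By Theorem 10,

$$
\sum_{\mathscr Q\in\mathcal M}\exp\Big(-L(\mathscr Q)+\sum_{e=1}^m\big[c\,t\lambda\Delta_{\eta^e}(\mathscr Q)-D_{\eta^e}(\mathscr Q)-\gamma^2t^2d\big]\Big)
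$$

is a nonnegative supermartingale in $m$ with initial value at most one. By Ville's maximal inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. On that event the same holds for every summand. Taking logarithms gives the claim. ∎

### A.4 Proof of Theorem 12

*Construction.* The truth consists of $2k$ independent pairs $U_i\to V_i$ and $d-4k$ isolated fair bits. Each $U_i$ is fair, and $V_i=U_i$ with probability $3/4$. This model is faithful. In any environment, the probabilities of $U_i$ are at least $1/4$, and those of $V_i$ given $U_i$ are at least $1/8$.

A *table* lists one of the three possible values of $\eta_j$ for each of the $4k$ paired variables in each of $m$ rows. There are $3^{4km}$ tables, and each defines a model as follows. Let $P^e$ be the law of the pairs specified by row $e$, and let $T_e$ be its marginal on $U=(U_1,\dots,U_k)$. Let $\hat e(U)$ maximize $T_e(U)$ over $e$. For $i>k$, give $V_i$ the parents $U$ and give $U_i$ the parents $(U,V_i)$, with mechanisms

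$$P^{\hat e(U)}(V_i)\qquad\text{and}\qquad P^{\hat e(U)}(U_i\mid V_i).$$

All other mechanisms are the true ones. Every entry is at least $1/32$. We now consider the model whose table records the environments actually drawn.

*The divergence is small.* Every environment is Markov with respect to $G_Q$. The local divergence of a reversed variable is zero when $\hat e(U)=e$, and it is at most $\log32$ otherwise. Hence

$$
D_{\eta^e}\le7k\,T_e(\hat e\ne e)\le7k\sum_{e'\ne e}\sum_u\sqrt{T_e(u)T_{e'}(u)}.
$$

Let $\chi$ be the expectation of $\sum_b\sqrt{P^\eta(U_1=b)P^{\eta'}(U_1=b)}$ for independent environments $\eta,\eta'$. It depends only on $t$. It is less than one because the two laws differ with positive probability. Independence over $U_1,\dots,U_k$ gives

$$\mathbb ED_{\rm IKL}\le7km\chi^k\le7k\chi^{3k/4},$$

and Markov's inequality gives the stated probability.

*The causal error is large.* In every row, the odds ratio of $(U_i,V_i)$ is $9$ or $21/5$, and so exceeds $4$. For each value of $U$, there is therefore a value of $V_i$ at which the model's odds for one value of $U_i$ exceed $2$. At this value of $V_i$, both model probabilities for $U_i$ differ from the true $1/2$ by at least $1/6$. For $i>k$, this value has probability at least $1/8$ given $U$. Summing over the reversed pairs gives $\Delta_{\eta^e}\ge k/288$. ∎

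### A.5 Proof of Proposition 13

For untargeted $j$, we have $P^e_{j,a}(x)=\mathbf 1\{x_j=a\}P^{\eta^e}(x)/p_j(x)$. Consequently,

$$\sum_a\|P^e_{j,a}-\hat P^e_{j,a}\|_1=\mathbb E_{P^{\eta^e}}|1/p_j-1/q_j|\le\alpha^{-2}\,\mathbb E_{P^{\eta^e}}|p_j-q_j|.$$

Squaring, applying Jensen's inequality and summing proves the first claim.

For the second claim, let $\epsilon_j=\|p_j-q_j\|_\infty$. The difference $p_j-q_j$ depends on at most $2k+1$ coordinates. Sampling in the true order shows that each configuration of these has probability at least $(\alpha/2)^{2k+1}$ in every environment. Therefore

$$\sum_j\epsilon_j^2\le(2/\alpha)^{2k+1}\Delta_{\mathcal E}.$$

Define $p'_j$ from $p_j$ by fixing the parents that are absent from $G_Q$ at an arbitrary value. Then $p'_j\ge\alpha$, $|p'_j-q_j|\le\epsilon_j$ and $|p'_j-p_j|\le2\epsilon_j$. The resulting model factorizes over both graphs.

Fix a hard intervention, and let $P_0,P'_0,Q_0$ be the three intervened distributions. The chain rule in the order of $G_P$, and successive summation in the reverse order of $G_Q$, give respectively

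$$
D_{\rm KL}(P_0\Vert P'_0)\le\frac{4K}\alpha\sum_j\epsilon_j^2,\qquad \mathbb E_{P'_0}\frac{P'_0}{Q_0}\le\prod_j\Big(1+\frac{K\epsilon_j^2}\alpha\Big).
$$

Apply the variational inequality $\mathbb E_{P_0}H\le D_{\rm KL}(P_0\Vert P'_0)+\log\mathbb E_{P'_0}e^H$ to $H=\log(P'_0/Q_0)$. It yields

$$
D_{\rm KL}(P_0\Vert Q_0)\le2D_{\rm KL}(P_0\Vert P'_0)+\log\mathbb E_{P'_0}\frac{P'_0}{Q_0}\le\frac{9K}\alpha\sum_j\epsilon_j^2 .
$$

Since $K\le1/\alpha$, the claim follows. ∎

### A.6 Proof of Theorem 14

We may assume $A<\infty$. We use the following fact three times: if $\mathbb Ee^{Z_i}\le1$ for $i=1,\dots,J$, then $\mathbb E\max_iZ_i\le\log J$. Let $\hat\Delta(\mathscr Q)$ and $\hat\Lambda(\mathscr Q)$ be the averages of $\Delta$ and $\Lambda$ over all $mn$ samples.

*Causal error on the sample.* Apply Jensen's inequality to the $n$ samples within each environment. Then (3) and independence across environments give

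$$\mathbb E\exp\big(m[c\,t\lambda\hat\Delta(\mathscr Q)-\hat\Lambda(\mathscr Q)-\gamma^2t^2d]\big)\le1 .$$

Since $|\mathcal M|\le N^d$,

$$c\,t\lambda\,\mathbb E\hat\Delta(\hat{\mathscr Q})\le\mathbb E\hat\Lambda(\hat{\mathscr Q})+\frac{d\log N}m+\gamma^2t^2d.\tag{13}$$

*Likelihood.* Condition on the environments. For an adaptation $Q'$ to $\eta$, let $h_j^2$ be the squared Hellinger distance between $P^\eta(X_j\mid X_{<j})$ and $Q'(X_j\mid X_{<j})$. Then

$$
\mathbb E_{P^\eta}\left[\sqrt{\frac{Q'(X_j\mid X_{<j})}{P^\eta(X_j\mid X_{<j})}}\ \middle|\ X_{<j}\right]=1-\tfrac12h_j^2\le e^{-h_j^2/2}.
$$

Successive conditioning and $\Lambda\le\sum_jh_j^2$ give

$$\mathbb E_{P^\eta}\exp\big(\tfrac12\Lambda-\tfrac12\log(P^\eta/Q')\big)\le1.$$

For a model with one adaptation per environment, let $\hat D$ be the sample average of $\log(P^\eta/Q')$. Independence of the samples gives $\mathbb E\exp(\frac{mn}2(\hat\Lambda-\hat D))\le1$. There are at most $N^dM^{\sum_e|\mathcal I_{\eta^e}|}$ such choices. Maximum likelihood minimizes $\hat D$, so comparison with the minimizers defining $A$ shows that the expected minimum is at most $A$. Averaging over the environments and using $\mathbb E|\mathcal I_\eta|=td$,

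$$\mathbb E\hat\Lambda(\hat{\mathscr Q})\le A+\frac{2d\log N}{mn}+\frac{2td\log M}n.\tag{14}$$

*Fresh environments.* Fix $j$ and a mechanism $q$ in its dictionary. Let $Y_e\in[0,1]$ be the average of $(p_j-q)^2$ over the samples from environment $e$. These variables are independent, with common mean $\bar Y=\mathbb E_{\bar P}(p_j-q)^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$\mathbb E\exp\Big(\tfrac m2\bar Y-\sum_eY_e\Big)\le1.$$

Maximize over each dictionary separately and sum over $j$:

$$\tfrac12\,\mathbb E\bar\Delta(\hat{\mathscr Q})\le\mathbb E\hat\Delta(\hat{\mathscr Q})+\frac{d\log N}m.\tag{15}$$

Combining (13)–(15) with $c\,t\lambda\le1$ gives

$$\frac{c\,t\lambda}2\,\mathbb E\bar\Delta(\hat{\mathscr Q})\le A+\frac{4d\log N}m+\frac{2td\log M}n+\gamma^2t^2d,$$

which is the claimed bound. ∎
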